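\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{remark}
\newtheorem{note}{Note}[section]
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}
\begin{frontmatter}

\title{A Sharp Threshold for Exact Null Controllability of Forced Non-Autonomous Conformable Systems with Finitely Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jha and George deduce exact null controllability of non-autonomous conformable semi-linear systems from the hypothesis that $L^2$ controls can cancel every source of class $L^{1/\xi}$ in time. We determine when this is possible with a bounded, time-independent control operator of finite rank. Consider parabolic families $A(t)$ that are $\delta$-H\"older in time, $0<\delta\le1$, and whose common domain is that of a positive operator with eigenvalues of order $n^\kappa$. Some system in this class satisfies the hypothesis if and only if $\xi+(1+1/\kappa)(1/2+\delta)<1$. Necessity follows from the bound $o(n^{-(1+\kappa)(1/2+\delta)})$ for the singular values of the control-to-state map. An example with one scalar control attains this rate up to a factor $\log^2n$. For the Dirichlet heat equation on an interval the threshold is $4\xi+6\delta<1$. The example is then an arbitrarily small perturbation of the diffusivity and of the control profile, and at the prescribed final time it reaches every state in the Dirichlet Sobolev spaces of order $s>3/2+3\delta$.
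\end{abstract}

\begin{keyword}
Exact null controllability \sep Non-autonomous systems \sep Evolution operators \sep Finite-rank control \sep Singular values \sep Reachable space
\end{keyword}
\end{frontmatter}

\section{Introduction}

We ask whether finitely many scalar controls can steer to zero the system
\begin{equation}\tag{P}\label{P}
\left.
\begin{array}{l}
(T_\alpha x)(t)+A(t)x(t)=Bu(t)+F(t,x(b(t))),\qquad 0<\zeta\le t\le t_*,\\[2pt]
x(\zeta)+g(x)=x_0,
\end{array}\right\}
\end{equation}
where
\begin{itemize}
\item the state lies in an infinite-dimensional Hilbert space $Z$, and the control is square integrable with values in a Hilbert space $U$;
\item $T_\alpha$ is the conformable derivative of order $\alpha\in(0,1]$, so that $T_\alpha x=t^{1-\alpha}x'$ for differentiable $x$ \cite{Khalil};
\item the operators $-A(t)$ generate compact analytic semigroups, share a domain $D$, and are H\"older continuous in $t$ with exponent $\delta\in(0,1]$;
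\item $D$ is also the domain of a positive self-adjoint operator $\Lambda$ with eigenvalues $\lambda_n\asymp n^\kappa$, where $\kappa>0$;
\item $B:U\to Z$ is bounded and independent of time, $b$ is a deviating argument, and $g$ is a nonlocal term.
\end{itemize}

\begin{note}\label{note:time}
The map $t\mapsto(t^\alpha-\zeta^\alpha)/\alpha$ is a smooth diffeomorphism of $[\zeta,t_*]$ onto an interval $[0,T]$. It turns $T_\alpha$ into $d/dt$ and $t^{\alpha-1}dt$ into $dt$, and it preserves Lebesgue and H\"older classes. Except in Section~\ref{sec:app}, we use the new time variable.
\end{note}

Dauer and Mahmudov \cite{DM} proved null controllability of semi-linear systems under the assumption that the linear system can be steered to zero in the presence of an arbitrary source. Fu and Zhang \cite{FZ} treated non-autonomous systems with nonlocal conditions in this way. Jha and George \cite[Theorem 3.6]{JG} did so for \eqref{P}, with sources in $L^{1/\xi}(0,T;Z)$. We follow them in calling the assumption $(H_4)$. Their application has $B=I$, so that every mode has its own control.

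Finitely many controls reach very few states of an autonomous parabolic system. The boundary-controlled heat equation on an interval is null controllable \cite{FR}, but its reachable states are holomorphic \cite{HKT}. For any analytic semigroup with finitely many inputs, the singular values of the Gramian are $O(e^{-c\sqrt n})$; see Opmeer \cite{Op} and, for a finite horizon, Stillfjord \cite[Theorem 3]{St}. Similar estimates for non-autonomous problems are anticipated in \cite[Remark 6]{St}. Such decay would exclude $(H_4)$ for every $B$ of finite rank.

We show that, for the control-to-state map $L$ of the present class, the worst-case decay is algebraic, and we find its exponent. Put
\begin{equation}\label{sigma}
\theta=\frac12+\delta,\qquad \sigma_*=\Big(1+\frac1\kappa\Big)\theta .
\end{equation}
If $B$ has finite rank, the singular values of $L$ are $o(n^{-\kappa\sigma_*})$ (Theorem~\ref{thm:sv}). Hence the reachable space can contain $D(\Lambda^\sigma)$ only if $\sigma>\sigma_*$, and $(H_4)$ can hold only if $\xi+\sigma_*<1$ (Theorem~\ref{thm:lower}). Conversely, for all $\Lambda$, $\delta$ and $T$ we construct a system with one scalar control that attains both ranges in full (Theorem~\ref{thm:ex}). This determines, endpoints included, the exponents for which the result of \cite{JG} can be used with finitely many controls (Theorem~\ref{thm:main}). We know of no earlier sharp estimate of this kind for non-autonomous systems.

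Several of the tools are classical. Estimating singular values by piecewise polynomial approximation goes back to Birman and Solomyak \cite{BS}, and the basis we use is of Alpert's type \cite{Al}. The iteration over shrinking time intervals is that of Lebeau and Robbiano \cite{LR}. Moving or oscillating actuators are known to imitate distributed ones; see Khapalov \cite{Kh} and Castro and Zuazua \cite{CZ}. Our actuator is fixed. An effective motion arises, as in homogenization, from the weak limit of the product of an oscillating coefficient and an oscillating profile.

Section~\ref{sec:pre} recalls some operator theory. Section~\ref{sec:main} contains the lower bounds, the construction and the consequence for \eqref{P}. Section~\ref{sec:app} realizes the construction by a heat equation.

\section{Preliminaries}\label{sec:pre}

Spaces may be real or complex. In the real case, resolvent conditions refer to the complexification. The letters $c,C$ denote positive constants that may change from line to line, and $\wto$ denotes weak convergence.

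\begin{definition}[Singular values]
For a bounded operator $K$ between Hilbert spaces and $n\ge1$, let $s_n(K)=\inf\{\|K-K'\|:\operatorname{rank}K'<n\}$.
\end{definition}

\begin{theorem}[{\cite[Chapters II and III]{GK}}]
We have
\[
s_{i+j-1}(K+K')\le s_i(K)+s_j(K'),\qquad s_{i+j-1}(KK')\le s_i(K)s_j(K'),
\]
and $s_n(K)\le n^{-1/2}\|K\|_{HS}$, where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. If $\|Kz\|\ge c\|z\|$ on a subspace of dimension $n$, then $s_n(K)\ge c$.
\end{theorem}

\begin{theorem}[Factorization, cf.\ \cite{Do}]\label{thm:douglas}
Let $K:X\to Z$ and $K':Y\to Z$ be bounded, with $X$ a Hilbert space and $Y$ a Banach space. If $\im K'\subset\im K$, then $K'=KH$ for a bounded operator $H:Y\to X$.
\end{theorem}

Indeed, $H=(K|_{(\ker K)^\perp})^{-1}K'$ has closed graph.

\begin{theorem}[Maximal regularity \cite{dS}]\label{thm:mr}
Let $A_0$ be closed and densely defined in $Z$, with $\|(A_0-\mu)^{-1}\|\le K_1/(1+|\mu|)$ for $\operatorname{Re}\mu\le0$. For $f\in L^2(0,T;Z)$, the function $y(t)=\int_0^te^{-(t-s)A_0}f(s)\,ds$ belongs to $H^1(0,T;Z)\cap L^2(0,T;D(A_0))$, and $\|A_0y\|_{L^2}\le(1+K_1)\|f\|_{L^2}$.
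\end{theorem}

\section{Exact Null Controllability with Finitely Many Controls}\label{sec:main}

\subsection{Evolution Operator}

Fix a positive self-adjoint operator $\Lambda$ with domain $D$, an orthonormal basis of eigenvectors $e_n$, and nondecreasing eigenvalues satisfying $cn^\kappa\le\lambda_n\le Cn^\kappa$. Write $S(t)=e^{-t\Lambda}$. We impose on $\{A(t):0\le t\le T\}$ the conditions of \cite[Section 3.1]{JG}:
\begin{itemize}
\item[(a)] each $A(t)$ is closed and has domain $D$;
\item[(b)] $\|(A(t)-\mu)^{-1}\|\le K_1/(1+|\mu|)$ whenever $\operatorname{Re}\mu\le0$;
\item[(c)] $\|(A(t)-A(s))A(v)^{-1}\|\le K_2|t-s|^\delta$ for all $t,s,v\in[0,T]$;
\item[(d)] each $A(t)$ has compact resolvent.
\end{itemize}
By the closed graph theorem and (c), $\|A(t)z\|\asymp\|\Lambda z\|$ uniformly in $t$.

\begin{proposition}[{\cite[Sections 5.6 and 5.7]{Pa}}]
Under (a)--(c) there are a strongly continuous evolution operator $\Psi(t,s)$, $0\le s\le t\le T$, and a constant $M$ with the following properties.
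\begin{itemize}
\item[$(A_1)$] $\|\Psi(t,s)\|\le M$, and $\|\Lambda\Psi(t,s)\|\le M/(t-s)$ for $s<t$.
\item[$(A_2)$] For $z\in D$, $\partial_s\Psi(t,s)z=\Psi(t,s)A(s)z$ and $\|\Psi(t,s)z-z\|\le M(t-s)\|\Lambda z\|$.
\item[$(A_3)$] If $z\in Z$ and $f$ is H\"older continuous, then $x(t)=\Psi(t,s)z+\int_s^t\Psi(t,v)f(v)\,dv$ is the unique classical solution of $x'+A(t)x=f$, $x(s)=z$. It lies in $C^1((s,T];Z)\cap C((s,T];D)$.
\item[$(A_4)$] $\|A(s)^je^{-tA(s)}\|\le C(j)t^{-j}$ for $j=0,1,2,\dots$, uniformly in $s$.
\end{itemize}
\end{proposition}

In particular, $\Psi(t,s)$ is compact for $s<t$. Moreover,
\begin{equation}\label{duhamel}
y(t)=\Psi(t,s)y(s)+\int_s^t\Psi(t,v)\big[y'(v)+A(v)y(v)\big]dv
\end{equation}
for $y\in C^1([s,t];D)$ by $(A_2)$, and so for $y\in H^1(s,t;Z)\cap L^2(s,t;D)$ by density.

Let $0\le\xi<1$, with $1/0=\infty$. The linear system associated with \eqref{P} is
\begin{equation}\tag{R}\label{R}
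x'+A(t)x=Bu+h,\qquad x(0)=z_0,\qquad h\in L^{1/\xi}(0,T;Z).
\end{equation}
For $u\in L^2(0,T;U)$ its final state is $Lu+N(z_0,h)$, where
\[
Lu=\int_0^T\Psi(T,s)Bu(s)\,ds,\qquad N(z_0,h)=\Psi(T,0)z_0+\int_0^T\Psi(T,s)h(s)\,ds.
\]

\begin{definition}
System \eqref{R} \emph{satisfies $(H_4)$} if $\im N\subset\im L$. The \emph{cost} $\mathcal C(\tau)\in[0,\infty]$ is the least constant such that, when $h=0$, each state $z$ at time $T-\tau$ can be steered to zero at time $T$ by a control of norm at most $\mathcal C(\tau)\|z\|$.
\end{definition}

Throughout we use the dyadic partition
\[
\tau_k=2^{-k}T,\qquad t_k=T-\tau_k\quad(k\ge0),\qquad J_k=[t_{k-1},t_k]\quad(k\ge1).
\]
The interval $J_k$ has length $\tau_k$ and lies at distance $\tau_k$ from $T$.

\subsection{Lower bounds}

In this subsection (a)--(d) are assumed. We first estimate the effect of an input with vanishing moments. For $\beta\in Z$ and $\ell>0$ put
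\[
\omega(\ell)=\inf_{z\in D}\big(\|\beta-z\|+\ell\|\Lambda z\|\big).
\]
This function is nondecreasing, tends to $0$ as $\ell\to0$, and satisfies $\omega(p\ell)\le p\,\omega(\ell)$ for $p\ge1$.

\begin{lemma}\label{lem:osc}
Fix $\beta\in Z$ and an integer $m\ge3$. Let $0\le s_0<t\le T$, $\tau=t-s_0$, $0<\ell\le\tau/4$ and $J=[s_0,s_0+\ell]$. If $u\in L^2(J)$ has norm one and is orthogonal to the polynomials of degree less than $m$, then
\begin{equation}\label{osc}
\Big\|\int_J\Psi(t,s)\beta u(s)\,ds\Big\|\le C\omega(\ell)\ell^{\theta}+C\ell^{1/2}(\ell/\tau)^m,
\end{equation}
with $C$ independent of $J$, $t$ and $u$. If $\beta\in D$, or if every $A(t)$ is self-adjoint, then $\omega(\ell)$ may be replaced by $\ell/\tau$.
\end{lemma}

\begin{proof}
Extend $u$ by zero, put $A_0=A(s_0)$, and for $z\in Z$ let
\[
y_z(v)=\int_{s_0}^ve^{-(v-s)A_0}z\,u(s)\,ds.
\]
Then $\|y_z(v)\|\le C\ell^{1/2}\|z\|$, and $\|A_0y_z\|_{L^2}\le C\|z\|$ by Theorem~\ref{thm:mr}. For $v\ge s_0+2\ell$ we may subtract from $s\mapsto e^{-(v-s)A_0}z$ its Taylor polynomial of degree $m-1$ at $s_0$. Since $v-s\ge(v-s_0)/2$ on $J$, property $(A_4)$ gives
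\begin{equation}\label{tail}
\|A_0^iy_z(v)\|\le C\ell^{m+1/2}(v-s_0)^{-m-i}\|z\|,\qquad v\ge s_0+2\ell,\quad i=0,1.
\end{equation}
Use the first two bounds on $[s_0,s_0+2\ell]$ and \eqref{tail} afterwards. As $m>1+\delta$, we obtain
\begin{equation}\label{weighted}
\int_{s_0}^t(v-s_0)^\delta\|A_0^iy_z(v)\|\,dv\le C\ell^{\theta+1-i}\|z\|,\qquad i=0,1.
\end{equation}
Since $y_z'+A_0y_z=zu$, formula \eqref{duhamel} yields
\[
\int_J\Psi(t,s)zu(s)\,ds=y_z(t)-E(z),\qquad E(z)=\int_{s_0}^t\Psi(t,v)(A(v)-A_0)y_z(v)\,dv.
\]
By \eqref{tail}, $\|y_\beta(t)\|$ is bounded by the last term of \eqref{osc}. By (c) and \eqref{weighted} with $i=1$, we have $\|E(z)\|\le C\ell^\theta\|z\|$. If $z\in D$, then $A_0y_z=y_{A_0z}$, and \eqref{weighted} with $i=0$ gives $\|E(z)\|\le C\ell^{\theta+1}\|\Lambda z\|$. Writing $E(\beta)=E(\beta-z)+E(z)$ proves \eqref{osc}. If $\beta\in D$, then $\omega(\ell)\le C\ell\le CT\ell/\tau$.

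Suppose now that every $A(t)$ is self-adjoint, and let $\widehat\Psi$ be the evolution operator of the family $A(T-\cdot)$. The function $s\mapsto\langle\Psi(s,v)z,\widehat\Psi(T-s,T-t)z'\rangle$ has zero derivative on $(v,t)$. Hence $\Psi(t,v)^*=\widehat\Psi(T-v,T-t)$ and $\|\Lambda\Psi(t,v)^*\|\le C/(t-v)$. By duality and (c),
\[
\|\Psi(t,v)(A(v)-A_0)y\|\le C(v-s_0)^\delta(t-v)^{-1}\|y\|,\qquad y\in D.
\]
By \eqref{weighted} with $i=0$, the part of $E(\beta)$ with $v\le s_0+\tau/2$ has norm at most $C\ell^{\theta+1}/\tau$. By (c) and \eqref{tail} with $i=1$, the remaining part has norm at most $C\ell^{1/2}(\ell/\tau)^m$.
\end{proof}

\begin{theorem}\label{thm:sv}
Assume (a)--(d), and let $B$ have finite rank. Then
\[
s_n(L)=o(n^{-\kappa\sigma_*}),\qquad\text{where}\quad\kappa\sigma_*=(1+\kappa)\big(\tfrac12+\delta\big).
\]
If in addition $\im B\subset D$, or every $A(t)$ is self-adjoint, then $s_n(L)=O(n^{-1-\kappa\sigma_*})$.
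\end{theorem}

\begin{proof}
By the inequality for sums, it is enough to treat a scalar control, $Bu=\beta u$. Fix an integer $m\ge3+2\kappa$. Put $\omega_n=\omega(1/n)$ for the first assertion and $\omega_n=1/n$ for the second. In both cases $\omega_n\to0$, and
\begin{equation}\label{omega}
\omega_{n'}\le\omega_n/w\qquad\text{if } n'\ge wn,\ 0<w\le1.
\end{equation}
Let $L_ku=L(1_{J_k}u)$. Then $\|L_k\|\le C\tau_k^{1/2}$, so $L=\sum_kL_k$ in norm. Moreover,
\[
L_k=\Psi(T,t_{k+1})\widetilde L_k,\qquad \widetilde L_ku=\int_{J_k}\Psi(t_{k+1},s)\beta u(s)\,ds.
\]
The constants below do not depend on $k$ or $n$.

\textbf{Step 1: Approximation in time.}
Divide $J_k$ into $2^i$ equal intervals. Let $V_i\subset L^2(J_k)$ consist of the functions that are polynomials of degree less than $m$ on each of them. These spaces increase, have dense union, and $\dim V_i=m2^i$. The space $V_{i+1}\ominus V_i$ has an orthonormal basis of $m2^i$ functions, each supported in one of the $2^i$ intervals and orthogonal to the polynomials of degree less than $m$.

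For $i\ge3$, Lemma~\ref{lem:osc} applies to these functions with $t=t_{k+1}$, $\ell=2^{-i}\tau_k$ and $\tau\ge\tau_k/2$. Hence, for $j\ge3$,
\begin{align*}
\big\|\widetilde L_k|_{V_j^\perp}\big\|_{HS}^2
&\le C\sum_{i\ge j}2^i\Big[\omega_{2^j}^2(2^{-i}\tau_k)^{1+2\delta}+2^{-i}\tau_k2^{-2im}\Big]\\
&\le C\tau_k\Big[\omega_{2^j}^2(2^{-j}\tau_k)^{2\delta}+2^{-2jm}\Big].
\end{align*}
Now $s_{(m+1)2^j}(\widetilde L_k)\le2^{-j/2}\|\widetilde L_k|_{V_j^\perp}\|_{HS}$. By monotonicity and \eqref{omega},
\begin{equation}\label{step1}
s_n(\widetilde L_k)\le C\omega_n(\tau_k/n)^\theta+C\tau_k^{1/2}n^{-m}
\end{equation}
for $n\ge8(m+1)$. For smaller $n$, \eqref{step1} follows from $\|\widetilde L_k\|\le C\tau_k^{1/2}$.

\textbf{Step 2: Smoothing.}
By $(A_1)$, $s_n(\Psi(t,s))\le M\min\{1,(\lambda_n(t-s))^{-1}\}$. Apply this to both factors of $\Psi(T,t_{k+2})\Psi(t_{k+2},t_{k+1})$ to get $s_n(\Psi(T,t_{k+1}))\le C(1+n^\kappa\tau_k)^{-2}$. With \eqref{step1} and the inequality for products, this gives
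\begin{equation}\label{step2}
s_n(L_k)\le C\omega_n\frac{(\tau_k/n)^\theta}{(1+n^\kappa\tau_k)^2}+C\tau_k^{1/2}n^{-m},\qquad n,k\ge1.
\end{equation}

\textbf{Step 3: Distribution of the rank.}
Given $n$, set
\[
\mu_k=n^\kappa\tau_k,\qquad v_k=\min\{\mu_k,\mu_k^{-1}\},\qquad w_k=v_k^{1/(4m)},\qquad n_k=\lceil nw_k\rceil.
\]
The sequence $\mu_k$ is geometric, so for each $p>0$ the sum $\sum_kv_k^p$ is bounded independently of $n$. Thus $\sum_k(n_k-1)\le C'n$ for a fixed integer $C'$, and
\[
s_{C'n+1}(L)\le\sum_ks_{n_k}(L_k).
\]
We apply \eqref{step2} with $n_k$ in place of $n$. Note that $1+n_k^\kappa\tau_k\ge w_k^\kappa(1+\mu_k)$. Since $1/2<\theta\le3/2$, we also have $\mu_k^\theta(1+\mu_k)^{-2}\le v_k^{1/2}$ and $1+\theta+2\kappa\le m$. By \eqref{omega}, the first term is therefore at most
\[
C\omega_nn^{-(1+\kappa)\theta}\,w_k^{-1-\theta-2\kappa}\,v_k^{1/2}\le C\omega_nn^{-\kappa\sigma_*}v_k^{1/4}.
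\]
As $v_k^{-1}\le Cn^\kappa/\tau_k$, the second term is at most
\[
C\tau_k^{1/2}n^{-m}v_k^{-1/4}\le C\tau_k^{1/4}n^{\kappa/4-m}\le C\tau_k^{1/4}n^{-1-\kappa\sigma_*}.
\]
Summing over $k$ gives $s_{C'n+1}(L)\le C(\omega_n+n^{-1})n^{-\kappa\sigma_*}$. Both assertions follow by monotonicity.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume (a)--(d), and let $B$ have finite rank.
\begin{itemize}
\item[(i)] If $\sigma\ge0$ and $D(\Lambda^\sigma)\subset\im L$, then $\sigma>\sigma_*$.
\item[(ii)] $\tau^{\sigma_*}\mathcal C(\tau)\to\infty$ as $\tau\to0$.
\item[(iii)] If $N(0,h)\in\im L$ for all $h\in L^{1/\xi}(0,T;Z)$, then $\xi+\sigma_*<1$. If moreover $\im B\subset D$, or every $A(t)$ is self-adjoint, then $\xi+\sigma_*+1/\kappa\le1$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), Theorem~\ref{thm:douglas} gives $\Lambda^{-\sigma}=LH$. Hence $\lambda_n^{-\sigma}\le\|H\|s_n(L)=o(n^{-\kappa\sigma_*})$, which forces $\sigma>\sigma_*$.

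For small $\tau$, let $n(\tau)\asymp\tau^{-1/\kappa}$ be the number of eigenvalues $\lambda_n\le1/(2M\tau)$. By $(A_2)$, $\|\Psi(T,T-\tau)z\|\ge\|z\|/2$ on the span of the corresponding eigenvectors. Therefore, for any bounded operator $G$,
\begin{equation}\label{key}
LG=\Psi(T,T-\tau)\quad\Longrightarrow\quad \|G\|\,s_{n(\tau)}(L)\ge\tfrac12 .
\end{equation}
Theorem~\ref{thm:sv} gives $s_{n(\tau)}(L)=o(\tau^{\sigma_*})$. If $\mathcal C(\tau)<\infty$, the negative of the null control of minimal norm defines such a $G$, with $\|G\|=\mathcal C(\tau)$. This proves (ii).

In case (iii), $N(0,\cdot)=LH$ with $H$ bounded. For $z\in Z$, let $h_z(s)=\tau^{-1}\Psi(s,T-\tau)z$ on $[T-\tau,T]$ and $h_z=0$ elsewhere. Then
\[
N(0,h_z)=\Psi(T,T-\tau)z,\qquad\|h_z\|_{L^{1/\xi}}\le M\tau^{\xi-1}\|z\|.
\]
Taking $Gz=Hh_z$ in \eqref{key}, we find $\tau^{1-\xi}\le Cs_{n(\tau)}(L)$. The right side is $o(\tau^{\sigma_*})$, and it is $O(\tau^{\sigma_*+1/\kappa})$ under either additional assumption.
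\end{proof}

\subsection{A system attaining the bounds}

We take $A(t)=\rho(t)^{-1}\Lambda$, so that the equation becomes $\rho x'+\Lambda x=\rho\beta u$. The oscillations of $\rho$ will disappear from the term $\rho x'$ but leave a trace in $\rho\beta$. The next definition isolates what is needed for this.

\begin{definition}
A \emph{modulating system} for $\Lambda$ consists of vectors $\phi_j,f_\nu\in Z$ and operators $P_{j,\nu}$ on $Z$, for $j,\nu\ge1$, such that the following hold for some constant $C_0$.
\begin{itemize}
\item[$(M_1)$] $\sum_j|\langle z,\phi_j\rangle|^2\le\|z\|^2$ for $z\in Z$, and
\[
\Big\|z-\sum_{j\le n}\langle z,\phi_j\rangle\phi_j\Big\|\le C_0n^{-\kappa/2}\|\Lambda^{1/2}z\|,\qquad z\in D,\ n\ge1.
\]
\item[$(M_2)$] $\|f_\nu\|\le C_0$ and $\|P_{j,\nu}\|\le C_0$. For each $j$ and each $z\in Z$, as $\nu\to\infty$,
\[
f_\nu\wto0,\qquad P_{j,\nu}z\wto0,\qquad P_{j,\nu}f_\nu\wto\phi_j.
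\]
\end{itemize}
\end{definition}

By duality, $(M_1)$ gives $\|\sum_jc_j\phi_j\|^2\le\sum_j|c_j|^2$. A modulating system always exists: take $\phi_j=e_j$, $f_\nu=e_\nu$ and $P_{j,\nu}=\langle\cdot,e_\nu\rangle e_j$. Section~\ref{sec:app} uses another one, made of multiplication operators. From now on any one modulating system is fixed.

Let $\rho:[0,T]\to BL(Z)$ be a $\delta$-H\"older family of bounded operators with $\|\rho(t)-I\|\le1/4$. Then $A(t)=\rho(t)^{-1}\Lambda$ satisfies (a)--(d). Indeed, $\|\rho^{-1}-I\|\le1/3$ and $\|\Lambda(\Lambda-\mu)^{-1}\|\le1$ for $\operatorname{Re}\mu\le0$, while
\begin{gather*}
A(t)-\mu=\big[I+(\rho(t)^{-1}-I)\Lambda(\Lambda-\mu)^{-1}\big](\Lambda-\mu),\\
(A(t)-A(s))A(v)^{-1}=(\rho(t)^{-1}-\rho(s)^{-1})\rho(v).
\end{gather*}

\begin{lemma}\label{lem:hom}
Let $\chi_1,\dots,\chi_n,u\in C_c^\infty(t',t'')$, and suppose that $\rho_\nu=I+\sum_{j\le n}\chi_jP_{j,\nu}$ satisfies $\|\rho_\nu(t)-I\|\le1/4$ for all $t$ and $\nu$. Let $\Psi_\nu$ be the evolution operator of $\rho_\nu^{-1}\Lambda$. Then, as $\nu\to\infty$:
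\begin{itemize}
\item[(i)] $\Psi_\nu(t'',t')\to S(t''-t')$ in operator norm;
\item[(ii)] for every $\beta\in Z$ and every scalar $p$, in the norm of $Z$,
\[
\int_{t'}^{t''}\Psi_\nu(t'',s)(\beta+pf_\nu)u(s)\,ds\to\int_{t'}^{t''}S(t''-s)\Big(\beta+p\sum_{j\le n}\chi_j(s)\phi_j\Big)u(s)\,ds.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $z_\nu\wto z$ along some sequence $\nu\to\infty$, and let $x_\nu$ be the classical solution of
\begin{equation}\label{rhoeq}
\rho_\nu x_\nu'+\Lambda x_\nu=\rho_\nu(\beta+pf_\nu)u,\qquad x_\nu(t')=z_\nu.
\end{equation}
Choose $\bar t\in(t',t'')$ to the left of the supports of $u$ and of all $\chi_j$. Then $x_\nu(\bar t)=S(\bar t-t')z_\nu$ is bounded in $D$ and converges in $Z$ to $S(\bar t-t')z$. Taking the real part of the scalar product of \eqref{rhoeq} with $x_\nu'$, we get
\[
\tfrac34\|x_\nu'\|^2+\tfrac12\tfrac{d}{dt}\|\Lambda^{1/2}x_\nu\|^2\le C\|x_\nu'\|\qquad\text{on }[\bar t,t''].
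\]
So $x_\nu$ is bounded in $H^1(\bar t,t'';Z)$ and in $L^\infty(\bar t,t'';D(\Lambda^{1/2}))$. By \eqref{rhoeq}, it is also bounded in $L^2(\bar t,t'';D)$. By the Arzel\`a--Ascoli theorem, a subsequence converges to some $x$ in $C([\bar t,t''];Z)$, and weakly in $H^1(\bar t,t'';Z)\cap L^2(\bar t,t'';D)$.

By $(M_2)$ and the strong convergence, $P_{j,\nu}x_\nu(t)\wto0$ for each $t$, with a uniform bound. Thus, for every scalar test function $\chi$ and every $y\in Z$,
\[
\int\chi\chi_j\langle P_{j,\nu}x_\nu',y\rangle\,dt=-\int(\chi\chi_j)'\langle P_{j,\nu}x_\nu,y\rangle\,dt\to0.
\]
Using $(M_2)$ on the right side of \eqref{rhoeq} as well, we find
\[
x'+\Lambda x=\Big(\beta+p\sum_j\chi_j\phi_j\Big)u,\qquad x(\bar t)=S(\bar t-t')z.
\]
This problem has only one solution, so $x_\nu(t'')\to x(t'')$ along the original sequence.

The choice $z_\nu=0$ gives (ii). The choice $u=0$, with the compactness of $S(t''-t')$, shows that $(\Psi_\nu(t'',t')-S(t''-t'))z_\nu\to0$ whenever $z_\nu$ converges weakly. Every sequence of unit vectors has a weakly convergent subsequence, so (i) follows.
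\end{proof}

\begin{theorem}\label{thm:ex}
Let $\delta\in(0,1]$, $T>0$, $\varepsilon>0$ and $\beta_0\in Z$. There are $a\in C^{0,\delta}([0,T];BL(Z))$ and $\beta\in Z$, with
\[
\|a-I\|_{C^{0,\delta}}\le\varepsilon,\qquad a(T)=I,\qquad\|\beta-\beta_0\|\le\varepsilon,
\]
such that $A(t)=a(t)\Lambda$ satisfies (a)--(d) and the following hold for the scalar control $Bu=\beta u$.
\begin{itemize}
\item[(i)] $D(\Lambda^\sigma)\subset\im L$ for every $\sigma>\sigma_*$.
\item[(ii)] $\mathcal C(\tau)\le C\tau^{-\sigma_*}\log^2(1/\tau)$ for small $\tau$, and $s_n(L)\ge cn^{-\kappa\sigma_*}(\log n)^{-2}$ for large $n$.
\item[(iii)] $(H_4)$ holds for every $\xi\ge0$ with $\xi+\sigma_*<1$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: The form of the system.}
Let $q=2^{-\sigma_*-3}$ and $R=\log(2/q)$. Choose $\eta\in(0,1/2]$ and $C_1\ge1$ such that
\begin{equation}\label{param}
e^R\big(\eta+C_0C_1^{-\kappa/2}R^{1/2}\big)\le q/8.
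\end{equation}
Put $n_k=\lceil C_1\tau_k^{-1/\kappa}\rceil$ and $\ell_k=\eta\tau_k/n_k$. Then $\ell_k\asymp n_k^{-1-\kappa}$ and $\ell_k^\theta\asymp\tau_k^{\sigma_*}$.

Fix an integer $m\ge\kappa+2$ and a real $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$ that is orthogonal to the polynomials of degree less than $m$. A normalized $m$th derivative of a bump function will do. Let
\[
\psi_{k,j}(t)=\psi\Big(\frac{t-t_{k-1}}{\ell_k}-j+1\Big),\qquad1\le j\le n_k.
\]
These functions are supported in disjoint open subintervals of $[t_{k-1},t_{k-1}+\eta\tau_k]$. We set $a=\rho^{-1}$, where
\begin{equation}\label{ansatz}
\rho(t)=I+\varepsilon_0\sum_{k\ge k_0}\ell_k^\delta\sum_{j\le n_k}\psi_{k,j}(t)P_{j,\nu_k},\qquad
\beta=\beta_0+\varepsilon_0\sum_{k\ge k_0}k^{-2}f_{\nu_k}.
\end{equation}
The number $\varepsilon_0>0$, the index $k_0\ge1$ and the integers $\nu_k$ will be chosen in this order.

Each $\ell_k^\delta\psi_{k,j}$ has the same $\delta$-H\"older seminorm $[\psi]_\delta$. Since the supporting intervals are disjoint, $\rho$ has seminorm at most $2\varepsilon_0C_0[\psi]_\delta$. Also $\rho(T)=I$ and $\|\beta-\beta_0\|\le2\varepsilon_0C_0$. We can thus fix $\varepsilon_0$ so that $\|\rho-I\|\le1/4$ and the stated smallness conditions hold, whatever $k_0$ and the $\nu_k$ are. Then (a)--(d) hold. We denote by $\beta^{(k)}$ the partial sum for $\beta$ in \eqref{ansatz} up to the index $k$, with $\beta^{(k_0-1)}=\beta_0$.

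\textbf{Step 2: The limit system on one interval.}
Let $\Pi_k$ be the orthogonal projection onto $E_k=\operatorname{span}\{e_n:\lambda_n\le R/\tau_k\}$. For $z\in E_k$ put $c_j=\langle e^{\tau_k\Lambda}z,\phi_j\rangle$, so that $\sum_j|c_j|^2\le e^{2R}\|z\|^2$. Define the control
\begin{equation}\label{Gk}
G_kz=\varepsilon_0^{-2}k^2\ell_k^{-1-\delta}\sum_{j\le n_k}c_j\psi_{k,j}.
\end{equation}
It satisfies
\begin{equation}\label{Gnorm}
\|G_kz\|_{L^2}\le\varepsilon_0^{-2}k^2\ell_k^{-\theta}e^R\|z\|\le Ck^22^{k\sigma_*}\|z\|.
\end{equation}
Apply Lemma~\ref{lem:hom} on $J_k$ with $\chi_j=\varepsilon_0\ell_k^\delta\psi_{k,j}$, $p=\varepsilon_0k^{-2}$, $u=G_kz$ and the vector $\beta^{(k-1)}$. The limit in (ii) is $Y_0+Y_1$, where
\begin{align*}
Y_0&=\int_{J_k}S(t_k-s)\beta^{(k-1)}(G_kz)(s)\,ds,\\
Y_1&=\sum_{j\le n_k}c_j\int_{J_k}S(t_k-s)\phi_j\,\ell_k^{-1}\psi_{k,j}(s)^2\,ds.
\end{align*}
On the supports of the $\psi_{k,j}$ we have $t_k-s\ge\tau_k/2$. Taylor's formula and the vanishing moments give
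\[
\Big\|\int_{J_k} S(t_k-s)\beta^{(k-1)}\psi_{k,j}(s)\,ds\Big\|\le C\ell_k(\ell_k/\tau_k)^m\le C\ell_kn_k^{-m}.
\]
Since $\sum_{j\le n_k}|c_j|\le n_k^{1/2}e^R\|z\|$, it follows that
\[
\|Y_0\|\le Ck^2\ell_k^{-\delta}n_k^{1/2-m}\|z\|\le Ck^2n_k^{-1/2}\|z\|.
\]
Here $C$ does not depend on $k_0$ or on the $\nu_i$. We fix $k_0$ so that $\|Y_0\|\le q\|z\|/8$ for all $k\ge k_0$.

To estimate $Y_1$, write $S(t_k-s)=S(\tau_k)+\int_{t_{k-1}}^s\Lambda S(t_k-v)\,dv$. With $\pi_j(v)=\ell_k^{-1}\int_v^{t_k}\psi_{k,j}^2\in[0,1]$, this gives
\[
Y_1=S(\tau_k)\sum_{j\le n_k}c_j\phi_j+\int_{t_{k-1}}^{t_{k-1}+\eta\tau_k}\Lambda S(t_k-v)\sum_{j\le n_k}c_j\pi_j(v)\phi_j\,dv.
\]
In the integral $\|\Lambda S(t_k-v)\|\le1/\tau_k$, so its norm is at most $\eta e^R\|z\|$. By $(M_1)$ applied to $e^{\tau_k\Lambda}z$, the first term differs from $z$ by at most $C_0n_k^{-\kappa/2}(R/\tau_k)^{1/2}e^R\|z\|$. Using \eqref{param}, we conclude that
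\begin{equation}\label{limit}
\|Y_0+Y_1-z\|\le q\|z\|/4,\qquad z\in E_k,\ k\ge k_0.
\end{equation}

\textbf{Step 3: Choice of the $\nu_k$.}
Let $\Delta_k=\Psi(t_k,t_{k-1})-S(\tau_k)$. For $f\in Z$, define $X_k(f):E_k\to Z$ by
\[
X_k(f)z=\int_{J_k}\Psi(t_k,s)f\,(G_kz)(s)\,ds.
\]
The evolution on $J_k$ involves $\nu_k$ and no other $\nu_i$. So the same is true of $\Delta_k$ and of the bounded linear map $f\mapsto X_k(f)$. We choose the $\nu_k$ successively so that
\begin{gather}
\|\Delta_k\|\le q^k/2,\qquad\|X_k(\beta^{(k)})-I\|_{E_k\to Z}\le q/2,\label{choice1}\\
\|X_i(\varepsilon_0k^{-2}f_{\nu_k})\|\le2^{-k}q\qquad(k_0\le i<k).\label{choice2}
\end{gather}
All sufficiently large $\nu_k$ have these properties. For \eqref{choice1} this follows from Lemma~\ref{lem:hom}, from \eqref{limit}, and from $\dim E_k<\infty$. For \eqref{choice2}, the operators $\Psi(t_i,s)$ with $t_{i-1}\le s<t_i$ are already fixed and are compact. Hence $\Psi(t_i,s)f_\nu\to0$, and $\|X_i(f_\nu)\|\to0$ by dominated convergence. Adding the contributions of all later terms of $\beta$, we obtain
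\begin{equation}\label{onestep}
\|X_k(\beta)z-z\|\le q\|z\|,\qquad z\in E_k,\ k\ge k_0.
\end{equation}

\textbf{Step 4: Iteration.}
It suffices to consider $\sigma_*<\sigma\le\sigma_*+1$. Let $y\in D(\Lambda^\sigma)$, and take $y_k=e^{\tau_k\Lambda}\Pi_ky$ as the target at time $t_k$. Then $\|y_k\|\le e^R\|y\|$ and $y_k\to y$. Since $\tau_{k-1}=2\tau_k$,
\[
d_k:=y_k-S(\tau_k)y_{k-1}=e^{\tau_k\Lambda}(\Pi_k-\Pi_{k-1})y\in E_k,\qquad\|d_k\|\le C2^{-k\sigma}\|\Lambda^\sigma y\|.
\]
Start from any state at time $t_{k_1-1}$, where $k_1\ge k_0$, and write $r_k=x(t_k)-y_k$. On $J_k$, $k\ge k_1$, use the control
\[
u=G_kz_k,\qquad z_k=d_k-\Pi_kS(\tau_k)r_{k-1}\in E_k.
\]
From $x(t_k)=(S(\tau_k)+\Delta_k)x(t_{k-1})+X_k(\beta)z_k$ we get
\[
r_k=\Delta_k(y_{k-1}+r_{k-1})+(I-\Pi_k)S(\tau_k)r_{k-1}+(X_k(\beta)-I)z_k.
\]
We have $\|(I-\Pi_k)S(\tau_k)\|\le e^{-R}=q/2$. By \eqref{choice1} and \eqref{onestep},
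\[
\|r_k\|\le2q\|r_{k-1}\|+C2^{-k\sigma}\|\Lambda^\sigma y\|.
\]
As $2q=2^{-\sigma_*-2}\le2^{-\sigma-1}$, induction gives
\[
\|r_k\|+\|z_k\|\le C(2q)^{k-k_1}\|r_{k_1-1}\|+C2^{-k\sigma}\|\Lambda^\sigma y\|.
\]
Summing \eqref{Gnorm} over $k\ge k_1$, we obtain
\begin{equation}\label{cost}
\|u\|_{L^2}\le Ck_1^22^{k_1\sigma_*}\|r_{k_1-1}\|+C\|\Lambda^\sigma y\|<\infty,
\end{equation}
with $C$ independent of $k_1$. The mild solution is therefore continuous up to $T$, and $x(T)=\lim(y_k+r_k)=y$.

\textbf{Step 5: Conclusion.}
For (i), take $k_1=k_0$ and keep the state and the control equal to zero until $t_{k_0-1}$.

For (ii), take $y=0$ and the least $k_1$ with $\tau_{k_1-1}\le\tau$. Use no control on $[T-\tau,t_{k_1-1}]$. Then \eqref{cost} gives the bound for $\mathcal C(\tau)$. With $\tau=1/(2M\lambda_n)$ we have $n(\tau)\ge n$, and \eqref{key} gives $s_n(L)\ge1/(2\mathcal C(\tau))$.

For (iii), choose $\sigma$ with $\sigma_*<\sigma<1-\xi$. Interpolating the two bounds in $(A_1)$ gives $\|\Lambda^\sigma\Psi(T,s)\|\le M(T-s)^{-\sigma}$. This function of $s$ lies in $L^{1/(1-\xi)}(0,T)$. By H\"older's inequality and (i), $\im N\subset D(\Lambda^\sigma)\subset\im L$.
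\end{proof}

\subsection{Existence of null-controlled mild solutions}

\begin{definition}
System \eqref{P} is \emph{exactly null controllable} if for each $x_0\in Z$ there are $u\in L^2(0,T;U)$ and $x\in C([0,T];Z)$ such that $x(T)=0$ and
\[
x(t)=\Psi(t,0)[x_0-g(x)]+\int_0^t\Psi(t,s)\big[Bu(s)+F(s,x(b(s)))\big]ds,\qquad0\le t\le T.
\]
\end{definition}

Let $W_r$ be the closed ball of radius $r$ about zero in $C([0,T];Z)$. We use the hypotheses of \cite{JG} in the following form.
\begin{itemize}
\item[$(H_1)$] $F(t,z)$ is strongly measurable in $t$ and continuous in $z$. For each $r>0$ there is $h_r\in L^{1/\xi}(0,T)$ with $\|F(t,z)\|\le h_r(t)$ for $\|z\|\le r$.
\item[$(H_2)$] $g:C([0,T];Z)\to Z$ is continuous and $\varphi_r=\sup_{W_r}\|g\|<\infty$ for each $r$. For some $\bar t\in(0,T)$, the value $g(x)$ depends only on $x|_{[\bar t,T]}$.
\item[$(H_3)$] $b:[0,T]\to[0,T]$ is continuous.
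\end{itemize}
The last part of $(H_2)$ goes back to \cite{LLX}. It is not listed among the hypotheses of \cite{JG}, but it is used in the proof there. Put
\[
\gamma=\liminf_{r\to\infty}\frac{\varphi_r+\|h_r\|_{L^{1/\xi}}}{r}.
\]

\begin{theorem}\label{thm:main}
Let $\Lambda$ have eigenvalues $\lambda_n\asymp n^\kappa$, and let $T>0$, $\delta\in(0,1]$ and $\xi\in[0,1)$. The following are equivalent.
\begin{itemize}
\item[(i)] There are a family $A(t)$ satisfying (a)--(d) and an operator $B$ of finite rank for which $(H_4)$ holds.
\item[(ii)] There are a family $A(t)$ satisfying (a)--(d), an operator $B$ of finite rank and $\gamma_0>0$ such that \eqref{P} is exactly null controllable for all $F,g,b$ satisfying $(H_1)$--$(H_3)$ with $\gamma<\gamma_0$.
\item[(iii)] $\displaystyle\xi+\Big(1+\frac1\kappa\Big)\Big(\frac12+\delta\Big)<1$.
\end{itemize}
When (iii) holds, the system of Theorem~\ref{thm:ex}, which has one scalar control, serves in both (i) and (ii).
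\end{theorem}

\begin{proof}
\textbf{Part 1: Necessity.}
For $h\in L^{1/\xi}(0,T;Z)$, the data $F(t,z)=h(t)$ and $g=0$ have $\gamma=0$. So (ii) implies (i). By Theorem~\ref{thm:lower}, (i) implies (iii).

\textbf{Part 2: Sufficiency.}
Assume (iii), and take the system of Theorem~\ref{thm:ex}. What remains is the fixed point argument of \cite{DM,JG}, which we include for completeness. We may assume $\xi>0$, since (iii) is strict and $L^\infty(0,T)$ embeds in every $L^p(0,T)$. By $(H_4)$ and Theorem~\ref{thm:douglas}, $N=LH$ with $H$ bounded. For $x\in C([0,T];Z)$ put $z_x=x_0-g(x)$, $F_x=F(\cdot,x(b(\cdot)))$ and
\[
Qx(t)=\Psi(t,0)z_x+\int_0^t\Psi(t,s)\big[F_x(s)-BH(z_x,F_x)(s)\big]ds.
\]
Then $Qx(T)=0$, and $Q$ is continuous by dominated convergence. On $W_r$,
\[
\|Qx\|_\infty\le C_2\big(\|x_0\|+\varphi_r+\|h_r\|_{L^{1/\xi}}\big),
\]
where $C_2$ depends only on the linear system and on $\xi$. If $\gamma<\gamma_0:=1/C_2$, then $Q(W_r)\subset W_r$ for some $r$.

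For $x\in W_r$, the functions in square brackets are bounded in $L^p(0,T;Z)$, where $p=\min\{2,1/\xi\}>1$. For $s<t<t'$, the operator $\Psi(t,s)$ is compact, and $\|\Psi(t',s)-\Psi(t,s)\|\le M^2(t'-t)/(t-s)$. By the Arzel\`a--Ascoli theorem, the integral terms form a relatively compact subset of $C([0,T];Z)$. For the same reason, the restrictions of $Q(W_r)$ to $[\bar t,T]$ form a relatively compact set.

Let $\mathcal K\subset W_r$ be the closed convex hull of $Q(W_r)$. By Mazur's theorem its restrictions to $[\bar t,T]$ are relatively compact, so $g(\mathcal K)$ is relatively compact by $(H_2)$. Hence $Q(\mathcal K)\subset\mathcal K$ is relatively compact in $C([0,T];Z)$. Schauder's theorem gives a fixed point $x$, and $u=-H(z_x,F_x)$ is the required control.
\end{proof}

\section{Application}\label{sec:app}

We return to conformable time. Let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set, and consider
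\begin{equation}\label{heat}
\begin{cases}
\dfrac{\partial^\alpha w}{\partial t^\alpha}(x,t)=a(x,t)\Delta w(x,t)+\beta(x)u(t)+h(x,t),&x\in\Omega,\ t\in[\zeta,t_*],\\[4pt]
w(x,t)=0,&x\in\partial\Omega,\\
w(x,\zeta)=w_0(x),&x\in\Omega,
\end{cases}
\end{equation}
with one scalar control $u\in L^2(\zeta,t_*)$. Let $Z=L^2(\Omega)$, let $\Lambda=-\Delta$ with Dirichlet conditions, and put $\mathcal H^s=D(\Lambda^{s/2})$ for $s\ge0$. Comparison with an inscribed and a circumscribed cube gives $\lambda_n\asymp n^{2/d}$. Thus $\kappa=2/d$, and the critical Sobolev order is
\[
s_*=2\sigma_*=(d+2)\big(\tfrac12+\delta\big).
\]

\begin{theorem}\label{thm:heat}
Let $\alpha,\delta\in(0,1]$, $0<\zeta<t_*$ and $\xi\in[0,1)$.
\begin{itemize}
\item[(i)] For each $\varepsilon>0$ there are real functions $a$ and $\beta$ with
\[
\|a-1\|_{C^{0,\delta}([\zeta,t_*];C(\overline\Omega))}\le\varepsilon,\qquad\|\beta-1\|_{C(\overline\Omega)}\le\varepsilon,
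\]
and with $a$ smooth for $t<t_*$, such that the following hold. If $h=0$, system \eqref{heat} can be steered from any $w_0\in L^2(\Omega)$ to any element of $\bigcup_{s>s_*}\mathcal H^s$ at time $t_*$. If $d=1$ and $4\xi+6\delta<1$, it can be steered to zero for every $w_0\in L^2(\Omega)$ and every $h\in L^{1/\xi}(\zeta,t_*;L^2(\Omega))$.
\item[(ii)] Replace $-a\Delta$ by any family with domain $\mathcal H^2$ satisfying (a)--(d), and $\beta u$ by a finite sum $\sum_i\beta_i(x)u_i(t)$ with $\beta_i\in L^2(\Omega)$. Then some element of $\mathcal H^{s_*}$ cannot be reached from zero when $h=0$. Unless $d=1$ and $4\xi+6\delta<1$, there is also a source $h\in L^{1/\xi}(\zeta,t_*;L^2(\Omega))$ for which $w_0=0$ cannot be steered to zero at time $t_*$.
\end{itemize}
\end{theorem}

\begin{proof}
By Note~\ref{note:time} we may work on $[0,T]$ with the ordinary derivative. The inequality $\xi+(1+d/2)(1/2+\delta)<1$ is false for $d\ge2$, and for $d=1$ it reads $4\xi+6\delta<1$. So (ii) follows from Theorem~\ref{thm:lower}.

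For (i), take an open cube containing $\Omega$. Its normalized Dirichlet eigenfunctions, chosen as products of sines, are uniformly bounded. In increasing order, their eigenvalues satisfy $\mu_j\ge cj^{2/d}$. Let $\phi_j$ be the restrictions of these eigenfunctions to $\Omega$. Extending functions by zero and expanding them on the cube gives $(M_1)$, because
\[
\Big\|z-\sum_{j\le n}\langle z,\phi_j\rangle\phi_j\Big\|\le\mu_{n+1}^{-1/2}\|\nabla z\|,\qquad z\in H_0^1(\Omega).
\]
Let $f_\nu(x)=\cos(\nu x_1)$, and let $P_{j,\nu}$ be multiplication by $2\phi_j(x)\cos(\nu x_1)$. Then $P_{j,\nu}f_\nu=(1+\cos(2\nu x_1))\phi_j$, and $(M_2)$ follows from the Riemann--Lebesgue lemma. For this modulating system and $\beta_0=1$, formula \eqref{ansatz} becomes
\begin{gather*}
\frac1{a(x,t)}=1+2\varepsilon_0\sum_{k\ge k_0}\ell_k^\delta\cos(\nu_kx_1)\sum_{j\le n_k}\psi_{k,j}(t)\phi_j(x),\\
\beta(x)=1+\varepsilon_0\sum_{k\ge k_0}\frac{\cos(\nu_kx_1)}{k^2}.
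\end{gather*}
The first sum is locally finite before the final time, and the second converges uniformly. For small $\varepsilon_0$, these functions have the stated regularity and size. The controllability assertions follow from Theorem~\ref{thm:ex} and linearity.
\end{proof}

For instance, let $\Omega=(0,\pi)$ and $\delta<1/6$. One scalar control then reaches all of $H^2(0,\pi)\cap H_0^1(0,\pi)$. With the same $a$ and $\beta$, consider the following counterpart of the application in \cite{JG}:
\[
\begin{cases}
\dfrac{\partial^\alpha w}{\partial t^\alpha}=a(x,t)\dfrac{\partial^2w}{\partial x^2}+\beta(x)u(t)+f\big(t,w(x,b(t))\big),\\[4pt]
w(0,t)=w(\pi,t)=0,\\
w(x,\zeta)+\sum_{i=1}^{l}c_iw(x,t_i')=w_0(x),\qquad t_i'\in(\zeta,t_*].
\end{cases}
\]
Suppose that $f$ and $b:[\zeta,t_*]\to[\zeta,t_*]$ are continuous and that $|f(t,w)|\le c_0|w|+C$. By Part 2 of the proof of Theorem~\ref{thm:main}, this system is exactly null controllable whenever $c_0+\sum_{i=1}^l|c_i|$ is small enough. The distributed control $u(x,t)$ of \cite{JG} has been replaced by a single function of time.

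\begin{remark}
The example has a rough profile and is not self-adjoint. Both features are necessary for $(H_4)$ with finitely many controls. Indeed, $\sigma_*+1/\kappa>1$ whenever $\kappa\le3$, so Theorem~\ref{thm:lower}(iii) then excludes self-adjoint families, as well as control operators with range in $D$. We do not claim that the improved exponent for these two subclasses is sharp. Note also that $a$ and $\beta$ are constructed for the given final time, and that the frequencies $\nu_k$ come from a compactness argument and are not explicit.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Khalil} R. Khalil, M. Al Horani, A. Yousef, M. Sababheh, A new definition of fractional derivative, J. Comput. Appl. Math. 264 (2014) 65--70.

\bibitem{DM} J. P. Dauer, N. I. Mahmudov, Exact null controllability of semilinear integrodifferential systems in Hilbert spaces, J. Math. Anal. Appl. 299 (2004) 322--332.

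\bibitem{FZ} X. Fu, Y. Zhang, Exact null controllability of non-autonomous functional evolution systems with nonlocal conditions, Acta Math. Sci. Ser. B 33 (2013) 747--757.

\bibitem{JG} D. P. Jha, R. K. George, Exact null controllability of non-autonomous conformable fractional semi-linear systems with nonlocal conditions, arXiv:2409.16087.

\bibitem{FR} H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, Arch. Rational Mech. Anal. 43 (1971) 272--292.

\bibitem{HKT} A. Hartmann, K. Kellay, M. Tucsnak, From the reachable space of the heat equation to Hilbert spaces of holomorphic functions, J. Eur. Math. Soc. 22 (2020) 3417--3440.

\bibitem{Op} M. R. Opmeer, Decay of singular values of the Gramians of infinite-dimensional systems, in: Proceedings of the European Control Conference, 2015, pp. 1183--1188.

\bibitem{St} T. Stillfjord, Singular value decay of operator-valued differential Lyapunov and Riccati equations, SIAM J. Control Optim. 56 (2018) 3598--3618. Numbering as in arXiv:1804.02197.

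\bibitem{BS} M. Sh. Birman, M. Z. Solomyak, Estimates of singular numbers of integral operators, Russian Math. Surveys 32 (1) (1977) 15--89.

\bibitem{Al} B. K. Alpert, A class of bases in $L^2$ for the sparse representation of integral operators, SIAM J. Math. Anal. 24 (1993) 246--262.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995) 335--356.

\bibitem{Kh} A. Khapalov, Mobile point controls versus locally distributed ones for the controllability of the semilinear parabolic equation, SIAM J. Control Optim. 40 (2001) 231--252.

\bibitem{CZ} C. Castro, E. Zuazua, Unique continuation and control for the heat equation from an oscillating lower dimensional manifold, SIAM J. Control Optim. 43 (2005) 1400--1434.

\bibitem{GK} I. C. Gohberg, M. G. Krein, Introduction to the Theory of Linear Nonselfadjoint Operators, American Mathematical Society, Providence, 1969.

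\bibitem{Do} R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966) 413--415.

\bibitem{dS} L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine, Rend. Sem. Mat. Univ. Padova 34 (1964) 205--223.

\bibitem{Pa} A. Pazy, Semigroups of Linear Operators and Applications to Partial Differential Equations, Springer, New York, 1983.

\bibitem{LLX} J. Liang, J. Liu, T.-J. Xiao, Nonlocal Cauchy problems governed by compact operator families, Nonlinear Anal. 57 (2004) 183--189.

\end{thebibliography}
\end{document}
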